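# Optimal rates for the intercept of the sample selection model: a normal mixture approach

Claude

*Autonomous unpublished manuscript*

## Abstract

The intercept of the sample selection model is usually estimated from observations whose selection index is near infinity. This paper determines how much faster it can be estimated under normal mixture errors. In that model the selection error is normal, and the mean of the outcome error is linear in it, conditionally on an unobserved type with unknown distribution. Given root-$n$ slope estimates and a sub-exponential outcome error, one least squares estimator attains the minimax exponent for all Weibull-type tails, of order at least one, of the index and the type. It uses no bandwidth and no knowledge of the tails or of the normal variance. If the index and the type are bounded, the rate is $n^{-1/4+o(1)}$, although the selection probability stays away from one. If both have normal tails, the exponent is given by a ratio of inverse hyperbolic tangents. It strictly exceeds the exponent of identification at infinity, and it is minimax when always-takers are allowed. For a common tail order heavier than normal, the exponent of identification at infinity cannot be improved.

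## 1 Introduction

Average treatment effects and wage decompositions depend on the intercept of an outcome equation that is observed only for a selected sample. Under joint normality, Heckman (1979) estimates this intercept at the rate $n^{-1/2}$. Without distributional restrictions it is identified only at infinity (Chamberlain 1986), and the estimators of Heckman (1990) and Andrews and Schafgans (1998) average outcomes over the largest values of the selection index. Their rates depend on relative tails (Khan and Tamer 2010). They are generally inconsistent when the selection probability is bounded away from one.

Pan (2023) maps infinity to a boundary point through the distribution function of the index and extrapolates to that point by local linear regression; see also Goh (2018) and Arulampalam, Corradi and Gutknecht (2023). The resulting rate is $n^{-2/5}$ if the selection bias is twice differentiable in the rank at the boundary. That condition restricts the relative tails. It fails under correlated normal errors and a normal index whenever the variance of the selection error exceeds half that of the index. This raises the question of which properties of the errors themselves permit extrapolation to infinity, and how accurate the extrapolation can be.

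Ordinary smoothness is not enough. I show that, with a normal selection error, even analyticity on a strip does not improve on the exponent of identification at infinity. The situation changes when the errors form a normal mixture. This family contains the parametric model, all finite mixtures of nondegenerate bivariate normals, and probit selection with a nonparametric factor. It is dense in the set of error densities. To my knowledge, no rate for the intercept has been derived under it.

The paper makes three contributions.

First, I construct an estimator that needs no bandwidth. Given root-$n$ slopes and a sub-exponential index and outcome error, it obeys an oracle inequality for every type distribution. A known lower bound on the normal variance also yields a uniformly valid confidence interval.

Second, I find the minimax exponent when the type and the index have tails $\exp(-a|x|^p)$ and $\exp(-b|w|^q)$, for all $p,q\in[1,\infty]$. The estimator attains it in every case. For $p,q>2$ the exponent is positive, whereas identification at infinity gives no polynomial rate. For bounded types and a bounded index it equals $1/4$, however short the range of the index.

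Third, I solve the case $p=q=2$, in which the exponent depends on the variances. For example, let the selection error have four times the variance of the index, and let half of its variance be due to a normally distributed type. The bound improves from $n^{-1/6}$ to $n^{-1/4+o(1)}$. The lower bound in this case uses always-takers, who are included in the model.

Section 2 gives the model and discusses earlier work. Section 3 defines the estimator, Section 4 states the optimal rates, and Section 5 concludes. The Appendix contains the proofs.

## 2 The model and existing estimators

### 2.1 The model

The data are independent copies of $(Y,D,X,Z)$, where
$$
D=1\{W>\varepsilon\},\qquad W=X'\beta_0,\qquad Y=D(\mu_0+Z'\theta_0+U),\qquad EU=0.
$$
The errors are independent of the regressors, and $W$ has a density $f_W$. The parameter of interest is $\mu_0$. Define
$$
m_0(w)=\Pr(\varepsilon<w),\qquad m_1(w)=E[(\mu_0+U)1\{\varepsilon<w\}].
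$$
These are the regressions of $D$ and of $D(Y-Z'\theta_0)$ on $W$, and $\mu_0=m_1(\infty)$. Throughout, $\ell=\log n$, and $\Phi$ and $\phi$ are the standard normal distribution function and density.

For $1\le q<\infty$, say that the index has *tails $(q,b)$* if $f_W$ is bounded away from zero and infinity on compact sets and
$$
-\log f_W(w)/|w|^q\to b\in(0,\infty)\quad\text{as }|w|\to\infty.
$$
The case $q=\infty$ means that $W$ and $f_W$ are bounded and that $f_W$ is bounded away from zero on some interval.

### 2.2 The identification-at-infinity estimators

Heckman's estimator averages $Y_i-Z_i'\hat\theta$ over selected observations whose index exceeds a threshold $\gamma$. Andrews and Schafgans (1998) smooth the threshold, and Schafgans and Zinde-Walsh (2002) treat the unsmoothed version. Up to logarithms, the usual bound on bias plus standard deviation at the best threshold is
$$
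\rho_n^\infty=\inf_\gamma\Big\{1-m_0(\gamma)+[n\Pr(W>\gamma)]^{-1/2}\Big\}. \tag{1}
$$

Call an estimator a *weighted average* if it equals $\sum_i a_i(Y_i-Z_i'\theta_0)$, where the weights are nonnegative, sum to one, vanish when $D_i=0$, and depend only on $(D_j,X_j,Z_j)_{j\le n}$. With known slopes and any deterministic bandwidth, this covers the estimators above and the local constant estimator of Pan (2023).

**Proposition.** *Let $\varepsilon\sim N(0,v)$, let the slopes be known, and let the index have tails $(q,b)$ with $q\ge2$. Put $r_\infty=1/(2+2bv)$ if $q=2$, and $r_\infty=0$ if $q>2$. Fix $\delta>0$.*

*(i) If $(U,\varepsilon)$ is bivariate normal with correlation in $(0,1)$, every weighted average errs by more than $n^{-r_\infty-\delta}$ with probability bounded away from zero for large $n$.*

*(ii) Fix $d>0$. Consider the models in which $|\mu_0+U|\le1$ and $E[\mu_0+U\mid\varepsilon=z]$ extends to an analytic function bounded by one on $|\operatorname{Im}z|<d$. Over these models, every estimator errs by more than $n^{-r_\infty-\delta}$ with worst-case probability at least $1/2-o(1)$.*

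### 2.3 Other existing estimators

Gallant and Nychka (1987) prove consistency of a Hermite series likelihood estimator. Lewbel (2007) uses a special regressor with large support, and Chen and Zhou (2010) assume symmetry. Goh (2018) gives a minimax result under smoothness in the rank.

Mixture specifications in the tradition of Heckman and Singer (1984) are common in applications. For selection problems, see Mroz (1999), van Hasselt (2011), and the factor model of Aakvik, Heckman and Vytlacil (2005). The estimator below is a least squares version of this practice.

Several of my tools come from elsewhere.

- Normal mixtures can be fitted at nearly the parametric rate (Ghosal and van der Vaart 2001).
- Taking the smoothest model compatible with the data follows Donoho (1988). Taking the range of a functional over all compatible mixing distributions follows Ignatiadis and Wager (2022).
- Eckles et al. (2025) exploit a known noise distribution to balance latent types with signed weights.
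- The link between linear functionals and two-point bounds is due to Donoho and Liu (1991); see also Polyanskiy and Wu (2019).
- Polynomial extrapolation of noisy analytic functions is studied by Demanet and Townsend (2019) and Batenkov, Demanet and Mhaskar (2019).
- The diagonalization of Gaussian operators by Hermite functions is classical. Polyanskiy and Wu (2021) use it for lower bounds in normal mixtures.

## 3 Mixture least squares estimation

Fix a constant $A\ge3$, which the estimator does not use.

**Assumption 1.** $|\mu_0|\le A$, $E\|X\|^2+E\|Z\|^2\le A$, $Ee^{|U|/A}\le2$ and $Ee^{|W|/A}\le2$.

**Assumption 2.** $\varepsilon=\xi+\sigma N$, where $\sigma\in[1/A,A]$, the type $\xi$ takes values in $[-\infty,\infty)$, and $N$ is standard normal and independent of $\xi$. For some functions $g_0$ and $g_1$,
$$
E[U\mid\xi,N]=g_0(\xi)+g_1(\xi)N.
$$

**Assumption 3.** The preliminary estimators satisfy $\|\hat\beta-\beta_0\|+\|\hat\theta-\theta_0\|=O_p(n^{-1/2})$, uniformly over the models considered.

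The scale $\sigma$, the law of $\xi$ and the functions $g_0,g_1$ are all unknown. Units with $\xi=-\infty$ are always-takers. Assumption 3 is a uniform version of the first-stage condition in Pan (2023), and no sample splitting is required.

Assumption 2 holds with constant $\xi$ in the bivariate normal model. It holds with $g_1=0$ whenever $N$ is independent of $(U,\xi)$. For a finite mixture of nondegenerate bivariate normals, take $\sigma^2$ to be the smallest component variance of $\varepsilon$ and absorb the remainder into $\xi$.

For a finite signed measure $H$ on $\bar{\mathbb R}=[-\infty,\infty]$, write
$$
K_tH(w)=\int\Phi\Big(\frac{w-x}{t}\Big)H(dx).
$$
Put $T=\ell^3$. A *candidate* is a triple $(t,F,G)$, where $t\in[1/\ell,\ell]$, $F$ is a probability measure on $\bar{\mathbb R}$, and $G$ is a signed measure with $|G|\le TF$. Here $F$ describes the types and $dG/dF$ their mean outcomes. With $\hat W_i=X_i'\hat\beta$, define
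$$
S(t,F,G)=\sum_{i=1}^n\Big\{[D_i-K_tF(\hat W_i)]^2+T^{-2}[D_i(Y_i-Z_i'\hat\theta)-K_tG(\hat W_i)]^2\Big\}.
$$
A candidate is *admissible* if $S(t,F,G)\le\min S+\ell^5$. Take an admissible candidate $(\hat t,\hat F,\hat G)$ with the largest scale, and set
$$
\hat\mu=\hat G(\bar{\mathbb R}).
$$
Such a candidate exists by compactness, and the results hold for any measurable choice. For fixed $t$, minimizing $S$ is a convex least squares problem.

### 3.1 Asymptotic property

For a signed weight function $\omega$, let $\|\omega\|_*^2=\int\omega^2/f_W$, with $0/0=0$. Define
$$
\rho_n(t)=\inf\Big\{1-\int\omega m_0+\frac{\|\omega\|_*}{\sqrt n}\ :\ \int\omega(w)\Phi\Big(\frac{w-x}{t}\Big)dw\le1\ \text{ for all }x\Big\}. \tag{2}
$$
The constraint says that no type is counted more than once. The term $1-\int\omega m_0$ is then the share of the population left uncounted.

A weight that is feasible at one scale is feasible at every larger scale, so $\rho_n$ is nonincreasing. The weight $\omega=f_W1\{w>\gamma\}/\Pr(W>\gamma)$ is always feasible, so
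$$
\rho_n(t)\le\rho_n^\infty. \tag{3}
$$

For $t>0$, write $t_n=t\sqrt{1-\ell^{-2}}$. Let $\mathcal C_n(t)$ be the smallest closed interval containing $G(\bar{\mathbb R})\pm1/n$ for every admissible candidate with scale at least $t_n$.

**Theorem 1.** *Under Assumptions 1–3, the following statements hold with probability tending to one, uniformly over the models.*

*(i) $|\hat\mu-\mu_0|\le\ell^6\rho_n(\sigma_n)$.*

*(ii) For any given $t\in[1/A,\sigma]$, the interval $\mathcal C_n(t)$ contains $\mu_0$ and has length at most $3\ell^6\rho_n(t_n)$.*

The theorem places no condition on the tails of $\xi$. By (3), the estimator matches, up to logarithms, the bound for identification at infinity with the best threshold. The improvements in the next section come from weights that change sign.

## 4 Optimal rates

Fix the slopes and a regressor distribution that satisfies Assumption 1. Let $\mathcal P(\sigma,p,a)$ be the set of models that satisfy Assumptions 1–2 with scale $\sigma$ and
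$$
\Pr(x<|\xi|<\infty)\le A\exp(-ax^p)\quad\text{for all }x\ge0. \tag{4}
$$
For $p=\infty$, condition (4) is replaced by $\Pr(a<|\xi|<\infty)=0$.

**Theorem 2.** *Let $p,q\in[1,\infty]$ and $a>0$. Let the index have tails $(q,b)$, and let Assumption 3 hold over $\mathcal P=\mathcal P(\sigma,p,a)$. Define $r$ as follows.*

*(i) If $p>2$ and $q>2$, then*
$$
r=\frac{1/2-1/p}{2\,(1-1/p-1/q)}.
$$

*(ii) If $p=q=2$, write $a=1/(2s^2)$ and $b=1/(2\tau^2)$, and put*
$$
\lambda=\frac{\sigma^2}{\sigma^2+s^2},\qquad \kappa=\frac{\sigma^2+s^2}{\tau^2},\qquad \zeta=\sqrt{\frac{\lambda(2+\kappa)}{2+\lambda\kappa}}.
$$
*Then*
$$
r=\frac{\operatorname{artanh}(\lambda/\zeta)}{2\operatorname{artanh}\zeta},
$$
*and this number lies strictly between $1/(2+\kappa)$ and $1/2$.*

*(iii) If $p=q<2$, then $r=a/(2a+b)$.*

*(iv) If $q<p$ and $q\le2$, then $r=1/2$. If $p<q$ and $p\le2$, then $r=0$.*

*In every case and for every $\delta>0$,*
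$$
\sup_{\mathcal P}\Pr\big(|\hat\mu-\mu_0|>n^{-r+\delta}\big)\to0.
$$
*Moreover, every estimator $\tilde\mu$, even one that knows the slopes, $f_W$, $\sigma$ and the law of $\xi$, satisfies*
$$
\liminf_{n\to\infty}\ \sup_{\mathcal P}\Pr\big(|\tilde\mu-\mu_0|>n^{-r-\delta}\big)\ge\tfrac12.
$$

In case (i), the Proposition shows that weighted averages have no polynomial rate, even under bivariate normality. The exponent $1/4$ for $p=q=\infty$ arises as follows. Up to factors $C^k$, a suitable combination of $k$ derivatives of the regression functions at one point leaves a share $k^{-k/2}$ of bounded types uncounted. Estimating that combination multiplies the noise by $k^{k/2}$. The two errors balance when $k^k\approx\sqrt n$.

In case (ii), $\lambda$ is the share of the selection variance that is due to the normal component, and $\kappa$ is the variance ratio that governs identification at infinity. The exponent tends to $1/(2+\kappa)$ as $\lambda\to0$ and to $1/2$ as $\lambda\to1$. It therefore connects the nonparametric and parametric rates. For $\kappa=4$ and $\lambda=1/2$ it equals $1/4$.

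The lower bound in case (ii) uses always-takers. For the subclass without them, I claim only the upper bound.

**Corollary.** *Let $(U,\varepsilon)$ be the sum of a nondegenerate bivariate normal vector and an independent bounded vector with arbitrary distribution. Let Assumptions 1 and 3 hold, and fix $\delta>0$. Then $\hat\mu-\mu_0=O_p(n^{-1/2+\delta})$ if the index has tails $(q,b)$ with $q\le2$, and $\hat\mu-\mu_0=O_p(n^{-1/4+\delta})$ if $q=\infty$.*

## 5 Conclusion

Under normal mixture errors, observations with moderate selection probabilities carry information about the intercept. For a common tail order heavier than normal, this information does not change the exponent. For normal tails it raises the exponent, and for lighter tails it produces polynomial rates even with a bounded index. One estimator attains all of these exponents.

The results concern exponents only. The subpolynomial factors may be large in moderate samples, and the powers of $\log n$ in the estimator were chosen for convenience. I have not derived a limiting distribution, and the theorems do not cover the likelihood estimator of Gallant and Nychka.

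## 6 Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $n$, on the degree $k$, or on the model within the class. Their values may change between occurrences.

Let $He_j$ be the probabilists' Hermite polynomials, and put
$$
h_j^z(x)=He_j(\sqrt{2z}\,x)\,e^{-zx^2/2}/\sqrt{j!}.
$$
For fixed $z$, these functions are orthogonal in $L^2(\mathbb R)$ and have a common norm. They satisfy $|h_j^z|\le1$ (Indritz 1961), which implies $|\phi^{(j)}|\le\sqrt{j!}$. I also use the diagonal case of Mehler's formula,
$$
\sum_{k\ge0}\varrho^k\frac{He_k(y)^2}{k!}=(1-\varrho^2)^{-1/2}\exp\Big(\frac{\varrho y^2}{1+\varrho}\Big),\qquad0\le\varrho<1. \tag{5}
$$
Lemmas A.1–A.3 are in Section 6.4.

### 6.1 Proofs of the Proposition and Corollary

**Proof of the Proposition.** Put $\gamma_n=\sqrt{2v(r_\infty+\delta/2)\ell}$. For any $\gamma=\gamma_n(1+o(1))$, the tail assumptions give
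$$
\Pr(\varepsilon>\gamma)=n^{-r_\infty-\delta/2+o(1)},\qquad n\Pr(\varepsilon>\gamma)^2\Pr(W>\gamma)\to0. \tag{6}
$$

(i) Condition on all $(D_i,X_i,Z_i)$. The selected $U_i$ are then independent, with variances bounded below and centered fourth moments bounded above. Their means are at most $-c[1-m_0(W_i)]$, because $\phi/[\Phi(1-\Phi)]$ is bounded below. The conditional mean squared error is therefore at least
$$
c\Big(\sum_ia_i[1-m_0(W_i)]\Big)^2+c\sum_ia_i^2.
$$

Let $n_\gamma=\#\{i:W_i>\gamma_n\}$. Either half of the weight lies on $W_i\le\gamma_n$, or $\sum_ia_i^2\ge1/(4n_\gamma)$. Hence the display is at least $c\min\{\Pr(\varepsilon>\gamma_n)^2,1/n_\gamma\}$. By (6) and Markov's inequality, the minimum equals its first argument with probability tending to one.

The conditional fourth moment of the error is at most $C$ times the square of its conditional second moment. The Paley–Zygmund inequality now gives the claim.

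(ii) Let $g(z)=\exp\{-e^{-(z-\gamma_n)/d}\}$. On the strip, the inner exponential has positive real part, so $|g|\le1$. Also $Eg(\varepsilon)\ge e^{-1}\Pr(\varepsilon>\gamma_n)$.

To the left of $\gamma=\gamma_n-d\log(2\ell)$ we have $g\le n^{-2}$. Therefore
$$
0\le E[g(\varepsilon)1\{\varepsilon<w\}]\le n^{-2}m_0(w)+\Pr(\varepsilon>\gamma)1\{w>\gamma\}.
$$
The quantity $\chi^2$ of Lemma A.1 is thus at most $2n^{-4}+4\Pr(\varepsilon>\gamma)^2\Pr(W>\gamma)$, which is $o(1/n)$ by (6). That lemma gives the claim. ∎

**Proof of the Corollary.** Assumption 2 holds with bounded $\xi$ and constant $g_1$. Apply Theorem 2 with $p=\infty$, enlarging $A$ if necessary. ∎

### 6.2 Proof of Theorem 1

All stochastic orders in this proof are uniform over the models.

A candidate with scale $t'$ can be rewritten at any smaller scale $t''$. To do so, convolve $F$ and $G$ with $N(0,t'^2-t''^2)$ and leave the atoms at $\pm\infty$ in place. This preserves the fitted functions, the total masses and the inequality $|G|\le TF$.

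**First step: a candidate close to the truth.** Represent $N$ as $\sqrt{1-\ell^{-2}}\,N_1+N_2/\ell$, where $N_1$ and $N_2$ are independent standard normals, independent of $\xi$. Put
$$
\xi^*=\xi+\sigma N_2/\ell,\qquad V=\mu_0+g_0(\xi)+\ell g_1(\xi)N_2.
$$
Since $E[N_2\mid\xi,N]=N/\ell$, we have $E[V\mid\xi,N]=\mu_0+E[U\mid\xi,N]$. Also $\varepsilon=\xi^*+\sigma_nN_1$, and $N_1$ is independent of $(V,\xi^*)$. Hence
$$
EV=\mu_0,\qquad m_1(w)=E\big[V\Phi((w-\xi^*)/\sigma_n)\big].
$$

By Jensen's inequality, $g_0(\xi)$ and $g_0(\xi)+g_1(\xi)N$ inherit the exponential moment bound of $U$. The variable $g_1(\xi)N_2$ has the law of their difference. Thus $Ee^{|V|/(C\ell)}\le C$, and $E[|V|1\{|V|>T\}]\le1/n$ for large $n$.

Let $F_0$ be the law of $\xi^*$, and let $G_0(dx)=E[V1\{|V|\le T,\ \xi^*\in dx\}]$. Then $(\sigma_n,F_0,G_0)$ is a candidate, and
$$
K_{\sigma_n}F_0=m_0,\qquad|K_{\sigma_n}G_0-m_1|\le1/n,\qquad|G_0(\bar{\mathbb R})-\mu_0|\le1/n. \tag{7}
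$$

**Second step: admissible candidates fit well.** For any candidate, each of the functions $h=K_tF$ and $h=K_tG/T$ satisfies $|h^{(j)}|\le\ell^j\sqrt{j!}$.

With probability tending to one, all $W_i$ lie in $[-\ell^2,\ell^2]$. Split this interval into $O(\ell^3)$ pieces of length at most $1/\ell$. By Taylor's theorem, for large $n$ both $h$ and $h'/\ell$ are within $1/n$ of piecewise polynomials of degree at most $\lceil\ell\rceil$ on this partition.

Let $\mathcal V\subset\mathbb R^n$ be spanned by the vectors $(P(W_i))_i$ and $(P(W_i)X_{ij})_i$, where $P$ ranges over these piecewise polynomials and $j$ over the coordinates of $X$. This space depends only on the regressors and has dimension $O(\ell^4)$. Expanding $h(\hat W_i)$ to first order around $W_i$ shows that $(h(\hat W_i))_i$ differs from an element of $\mathcal V$ by at most
$$
\bar r_i=2/n+2\ell^2\|X_i\|^2\|\hat\beta-\beta_0\|^2
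$$
in coordinate $i$.

Stack the two responses in $S$ into $y\in\mathbb R^{2n}$, with the second divided by $T$. Let $f$ be the corresponding fitted vector of a candidate, and let $f_0$ be that of $(\sigma_n,F_0,G_0)$. Write $y=f_0+e+e^*$, where $e$ has entries
$$
D_i-m_0(W_i)\quad\text{and}\quad[D_i(\mu_0+U_i)-m_1(W_i)]/T.
$$
Assumptions 1 and 3 and (7) give $\|e^*\|=O_p(\ell)$.

Given the regressors, the entries within each block of $e$ are independent and centered, with bounded variances. The projection of $e$ on $\mathcal V\times\mathcal V$ therefore has norm $O_p(\ell^2)$. In each block we also have $\sum_i(1+|e_i|)\bar r_i=O_p(\ell^2)$. It follows that, simultaneously for all candidates,
$$
|\langle e+e^*,f-f_0\rangle|\le O_p(\ell^2)\|f-f_0\|+O_p(\ell^4).
$$
Expanding the squares gives
$$
\|y-f\|^2-\|y-f_0\|^2\ge\tfrac12\|f-f_0\|^2-O_p(\ell^4). \tag{8}
$$

By (8), with probability tending to one $(\sigma_n,F_0,G_0)$ is admissible. On that event $\hat t\ge\sigma_n$, and $\mathcal C_n(t)$ contains $\mu_0$ by (7). Also by (8), all admissible candidates satisfy $\|f-f_0\|=O_p(\ell^{5/2})$. Replacing $\hat W_i$ by $W_i$ changes this norm by $O_p(\ell)$.

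**Third step: from the fit to the intercept.** Fix $t\in[1/A,\sigma]$. A weight that is feasible for $\rho_n(t_n)$ satisfies $\int\omega m_0\le\min(1,\|\omega\|_*)$, so $\rho_n(t_n)\ge n^{-1/2}$. Choose a nonrandom feasible $\omega$ whose objective value is at most $2\rho_n(t_n)$.

Take an admissible candidate with scale at least $t_n$. Rewrite both it and $(\sigma_n,F_0,G_0)$ at scale $t_n$, keeping the names $F,G,F_0,G_0$. Let $h$ be $K_{t_n}(F-F_0)$ or $K_{t_n}(G-G_0)/T$. With $P_n$ and $P$ the empirical and true laws of $W$,
$$
\int\omega h=P_n\Big(\frac{\omega h}{f_W}\Big)-(P_n-P)\Big(\frac{\omega h}{f_W}\Big).
$$
By the Cauchy–Schwarz inequality and the second step, the first term is $O_p(\ell^{5/2})\|\omega\|_*/\sqrt n$.

For the second term, note that $h$ is a signed mixture of the indicators $1\{w>x\}$, with total variation at most two. The maximal inequality for VC classes (van der Vaart and Wellner 1996, Theorem 2.14.1) gives
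$$
E\sup_x\Big|(P_n-P)\Big(\frac{\omega}{f_W}1\{\cdot>x\}\Big)\Big|\le\frac{C\|\omega\|_*}{\sqrt n}.
$$
Hence $|\int\omega h|\le R_n$ for all such $h$ simultaneously, where $R_n=O_p(\ell^{5/2})\|\omega\|_*/\sqrt n$.

Put $\psi(x)=1-\int\omega(w)\Phi((w-x)/t_n)\,dw$. This function is nonnegative on $\bar{\mathbb R}$, and every finite signed measure $H$ satisfies
$$
H(\bar{\mathbb R})=\int\omega K_{t_n}H+\int\psi\,dH. \tag{9}
$$
Both $F$ and $F_0$ have mass one, so (9) gives
$$
\int\psi\,dF_0=1-\int\omega m_0,\qquad\int\psi\,dF\le1-\int\omega m_0+R_n.
$$
Now apply (9) to $G-G_0$, and use $\psi\ge0$, $|G|\le TF$ and $|G_0|\le TF_0$. This gives
$$
|G(\bar{\mathbb R})-G_0(\bar{\mathbb R})|\le2T\Big(1-\int\omega m_0+R_n\Big)=O_p(\ell^{11/2})\rho_n(t_n).
$$
Together with (7), this proves (ii). Taking $t=\sigma$ proves (i). ∎

### 6.3 Proof of Theorem 2

By Theorem 1, each upper bound follows from $\rho_n(\sigma_n)\le n^{-r+o(1)}$. The lower bounds use Lemma A.1, after rescaling so that $\sigma=1$. In each of them, $\delta>0$ is arbitrarily small.

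#### Case (i): upper bound

Put $d_p=1/2-1/p$ and $d_q=1/2-1/q$, so that $r=d_p/[2(d_p+d_q)]$. Rescale so that $\sigma_n=1$. If $q=\infty$, also shift $W$ and $\varepsilon$ so that $f_W$ is bounded below near zero.

Let $k\le\ell$ be even. The law $F_0$ from Section 6.2 satisfies $m_0=K_1F_0$ and has no atom at $+\infty$. By (4),
$$
\int_{\mathbb R}(1+|x|)^k\,dF_0\le C^kk^{k/p}.
$$

Apply Lemma A.2 with $g(x)=x^{k-2}\phi(x)$. Then $I=EN^k\ge(k/e)^{k/2}$ and $c_g=E|N|^k/E|N|^{k-1}\le\sqrt k$. Moreover $\psi'=Q\phi$, where
$$
Q(x)=(x^k+c_gx^{k-1})/I.
$$
Since $\psi(-\infty)=0$ and $\psi(x)\le(|x|^k+c_g|x|^{k-1})/I$,
$$
\int\psi\,dF_0\le C^kk^{-kd_p}. \tag{10}
$$

It remains to reproduce $\psi$ with a weight function. Define
$$
\mathcal Lf=\sum_{l=0}^k\frac{Q_l}{l!}f^{(l)}(0),\qquad Q_l=E[Q(N)He_l(N)].
$$
The Cauchy–Schwarz inequality gives $|Q_l|\le C^kk^{l/2}$, and $Q_0=1$. The $l$th derivative of $w\mapsto\phi(x-w)$ at zero is $He_l(x)\phi(x)$. Hence $\mathcal L[\phi(x-\cdot)]=Q(x)\phi(x)$, and integrating in $x$ gives
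$$
\mathcal L[\Phi(x-\cdot)]=\psi(x).
$$

Let $B=k^{1/q}$, or let $B$ be a small constant if $q=\infty$. Then $f_W\ge C^{-k}$ on $[-B,B]$. Let $J=jk$, where $j$ is a fixed integer with $(j-1)d_q\ge1$.

Expansion in Legendre polynomials shows that the coefficient of $w^l$ in a polynomial $P$ of degree at most $J$ is bounded by $C^JB^{-l}\|P\|_{L^2[-B,B]}$. On these polynomials, $\mathcal L$ is therefore represented by a function $\omega_0$ supported on $[-B,B]$, with
$$
\int\omega_0=1,\qquad\|\omega_0\|_2\le C^kk^{kd_q}.
$$

On $[-B,B]$, the function $\Phi(x-\cdot)$ is within $B^{J+1}/\sqrt{J!}\le C^kk^{-jkd_q}$ of its Taylor polynomial of degree $J$ at zero, uniformly in $x$. The functional $\mathcal L$ takes the same value on the function and on that polynomial. Consequently
$$
\sup_x\Big|\int\omega_0(w)\Phi(w-x)\,dw-1+\psi(x)\Big|\le\eta,\qquad\eta=C^kk^{-k}.
$$

Since $\psi\ge0$, the weight $\omega=\omega_0/(1+\eta)$ is feasible in (2), and $1-\int\omega m_0\le\int\psi\,dF_0+2\eta$. With (10), this gives
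$$
\rho_n(\sigma_n)\le C^k\big(k^{-kd_p}+n^{-1/2}k^{kd_q}\big).
$$
Choose $k$ with $k\log k\sim\ell/[2(d_p+d_q)]$. Then $C^k=n^{o(1)}$, and the bound is $n^{-r+o(1)}$.

#### Case (i): lower bound

Let $k$ be even. Put $B=k^{1/p}$, or $B=\min(1,a/2)$ if $p=\infty$, and let $u=B/k$. Define
$$
h(w)=\sinh^k(uw)\,[1+c_k\sinh(uw)],\qquad c_k=\frac{E\sinh^k(u|N|)}{E\sinh^{k+1}(u|N|)}.
$$
Then $\int_{-\infty}^0\phi h=0$. Increasing functions of $|N|$ are positively correlated, so $c_k\le1/E\sinh(u|N|)\le Ck$.

Expanding in exponentials gives $h(w)=\int e^{wx}\Lambda(dx)$, where the signed measure $\Lambda$ is supported on $[-2B,2B]$ and has total variation at most $1+c_k$. Put
$$
\Delta(dx)=C_1^{-k}e^{x^2/2}\Lambda(dx).
$$
Since $B^2\le k$, a large constant $C_1$ makes $|\Delta|(\mathbb R)$ at most $1/2$. For $p<\infty$ it also makes this mass at most $\exp\{-a(2B)^p\}$. The probability measure $F=|\Delta|+(1-|\Delta|(\mathbb R))\delta_0$ then satisfies the tail condition. Here $\delta_x$ is the unit mass at $x$.

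We have $(K_1\Delta)'=C_1^{-k}\phi h$. Hence $K_1\Delta(0)=0$, and
$$
\Delta(\mathbb R)=C_1^{-k}E\sinh^k(uN)\ge C_1^{-k}u^kEN^k\ge c^kk^{-kd_p}.
$$
The inequalities $|\sinh y|\le|y|e^{|y|}$ and $2B|w|\le k+w^2$ give
$$
|K_1\Delta(w)|\le C^ku^k(1+|w|)^{k+1}e^{w^2}.
$$
Also $K_1F(w)\ge\Phi(w)/2\ge ce^{-w^2}$. Since $q>2$, the Cauchy–Schwarz inequality yields
$$
\chi^2\le C^ku^{2k}E\big[(1+|W|)^{2k+2}e^{3W^2}\big]\le C^kk^{-2k(d_p+d_q)}.
$$
Choose $k$ with $k\log k\sim(1+\delta)\ell/[2(d_p+d_q)]$. Then $n\chi^2\to0$ and $\Delta(\mathbb R)\ge n^{-(1+\delta)r-o(1)}$, as required.

#### Case (ii): the exponent

Put $L=\operatorname{artanh}\zeta$ and $\Theta=\operatorname{artanh}(\lambda/\zeta)$, so that $r=\Theta/(2L)$. Since $\lambda<\zeta^2<1$, we have $0<\Theta<L$, and so $r<1/2$. Direct calculation gives
$$
1-\zeta^2=\frac{2(1-\lambda)}{2+\lambda\kappa},\qquad1-\frac{\lambda^2}{\zeta^2}=\frac{(1-\lambda)(2+\kappa+\lambda\kappa)}{2+\kappa}. \tag{11}
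$$
Because $\sinh(x)/x$ is increasing,
$$
\frac{\Theta^2}{L^2}>\frac{\sinh^2\Theta}{\sinh^2L}=\frac{2(2+\lambda\kappa)}{(2+\kappa)(2+\kappa+\lambda\kappa)}>\frac4{(2+\kappa)^2}.
$$
Thus $r>1/(2+\kappa)$. Equation (11) also shows that $r\to1/2$ as $\lambda\to1$ with $\kappa$ bounded, and that $r\to0$ as $\kappa\to\infty$ with $\lambda$ fixed.

#### Case (ii): upper bound

Take $t<\sigma$, $s_1>s$ and $\tau_1<\tau$. For large $n$ we have $\rho_n(\sigma_n)\le\rho_n(t)$. Also $f_W(w)\ge c\exp\{-w^2/(2\tau_1^2)\}$.

Write $m_0=K_tF$, where $F$ is the law of $\xi+dN$ and $d^2=\sigma^2-t^2$. By (4), $E[\exp\{\xi^2/(2s_1^2)\};\,\xi>-\infty]\le C$. Combining this with
$$
\frac{(x-\xi)^2}{d^2}\ge\frac{x^2}{s_1^2+d^2}-\frac{\xi^2}{s_1^2}
$$
shows that $F$ has a density on $\mathbb R$ bounded by $C\exp\{-x^2/[2(s_1^2+d^2)]\}$.

The exponent is continuous in its parameters, and $(t,s_1,\tau_1)$ can be taken arbitrarily close to $(\sigma,s,\tau)$. After rescaling and renaming, it therefore suffices to bound $\rho_n(1)$ when, in the notation of Lemma A.3,
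$$
m_0=K_1F,\qquad F(dx)\le Ce^{-\alpha_1x^2/2}dx\ \text{ on }\mathbb R,\qquad f_W(w)\ge ce^{-\alpha_2w^2},
$$
and $F$ has no atom at $+\infty$.

Put $u=z_1-\alpha_1>0$ and $H=h_k^{z_1/2}$. Apply Lemma A.2 to
$$
g(x)=g^{[k]}(x)=e^{\alpha_1x^2/2}H(x)^2=He_k(\sqrt{z_1}\,x)^2e^{-ux^2/2}/k!.
$$
Integrating (5), and using $2z_1/u-1=e^{2\Theta}$, gives for small $\varrho$
$$
\sum_k\varrho^k\int g^{[k]}=\sqrt{2\pi/u}\,\big[(1-\varrho)(1-e^{2\Theta}\varrho)\big]^{-1/2}.
$$
Comparing coefficients yields $\int g\ge ck^{-1/2}e^{2\Theta k}$. Since $g\le e^{\alpha_1/2}$ on $[-1,1]$, the same lower bound holds for $I$ and for $\int_0^\infty xg$ when $k$ is large.

Formula (5) with a small fixed $\varrho$ also gives $g(x)\le C^ke^{-ux^2/4}$. Hence $\int_k^\infty x^2g\le1$ for large $k$, and so $c_g\le k+1$.

Define
$$
\Psi(x)=e^{-\alpha_1x^2/2}\psi'(x)=x(x+c_g)H(x)^2/I.
$$
The three-term recurrence for Hermite polynomials gives $\|xH\|_2\le C\sqrt k$ and $\|x^2H\|_2\le Ck$. Since $|H|\le1$ and $\|H\|_2\le C$,
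$$
\|\Psi\|_1+\|\Psi\|_2\le Ck^2e^{-2\Theta k}. \tag{12}
$$

The function $\Psi$ is a polynomial of degree $2k+2$ times $e^{-z_1x^2/2}$. It can therefore be written as $\sum_{j\le2k+2}\Psi_jh_j^{z_1}$. Set
$$
\omega(w)=(1+\alpha_2+z_2)^{1/2}e^{-\alpha_2w^2/2}\sum_{j\le2k+2}\Psi_je^{Lj}h_j^{z_2}(w).
$$
Lemma A.3 gives $\phi*\omega=\psi'$. It follows that $\int\omega=1$ and $\int\omega(w)\Phi(w-x)\,dw=1-\psi(x)\le1$, so $\omega$ is feasible. By orthogonality,
$$
\|\omega\|_*\le Ce^{2Lk}\|\Psi\|_2.
$$
Since $\psi(0)=\psi(-\infty)=0$, Fubini's theorem gives
$$
1-\int\omega m_0=\int\psi\,dF\le C\int|\psi'(y)|\int_{|y|}^\infty e^{-\alpha_1x^2/2}\,dx\,dy\le C\|\Psi\|_1.
$$
Take $k=\lfloor\ell/(4L)\rfloor$. Then $e^{2Lk}\le\sqrt n$, and (12) gives $\rho_n(1)\le C\ell^2n^{-\Theta/(2L)}$.

#### Case (ii): lower bound

By continuity of the exponent, we may enlarge $\tau$ slightly and assume $f_W(w)\le Ce^{-\alpha_2w^2}$. For even $k$, let
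$$
\Delta_0(dx)=e^{-\alpha_1x^2/2}h_k^{z_1}(x)\,dx,\qquad M_k=\Delta_0(\mathbb R).
$$
Lemma A.3 gives $ck^{-1/4}e^{-\Theta k}\le M_k\le C$ and
$$
\int[(K_1\Delta_0)'(w)]^2e^{-\alpha_2w^2}dw=Ce^{-2Lk}.
$$
The measure $\Delta_0$ is symmetric, so $K_1\Delta_0-M_k/2$ is an odd function. The Gaussian Poincaré inequality therefore gives
$$
\int[K_1\Delta_0(w)-M_k/2]^2e^{-\alpha_2w^2}dw\le Ce^{-2Lk}.
$$

Put
$$
F=\tfrac12N(0,s^2)+\tfrac12\delta_{-\infty},\qquad\Delta=c\big(\Delta_0-\tfrac12M_k\delta_{-\infty}\big).
$$
Then $F$ satisfies (4). Since $|h_k^{z_1}|\le1$, we have $|\Delta|\le F$ for small $c$. Since $K_1F\ge1/2$, we get $\chi^2\le Ce^{-2Lk}$, while $\Delta(\bar{\mathbb R})=cM_k/2$. The choice $k\sim(1+\delta)\ell/(2L)$ gives $n\chi^2\to0$ and $\Delta(\bar{\mathbb R})\ge n^{-(1+\delta)r-o(1)}$.

#### Case (iii)

For the upper bound, use (3) with $\gamma=[\ell/(2a+b)]^{1/p}$. As $p<2$, we have $\sqrt\ell=o(\gamma)$. Therefore
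$$
1-m_0(\gamma)\le\Pr(\xi>\gamma-\sigma\sqrt{2\ell})+1/n\le n^{-r+o(1)}.
$$
Also $[n\Pr(W>\gamma)]^{-1/2}=n^{-r+o(1)}$.

For the lower bound, let $\gamma=[(1+\delta)\ell/(2a+b)]^{1/p}$ and $\pi_n=e^{-a\gamma^p}=n^{-(1+\delta)r}$. Take $F=(1-\pi_n)\delta_0+\pi_n\delta_\gamma$ and $\Delta=\pi_n\delta_\gamma$. Then $K_1F\ge\Phi(\cdot-\gamma)$, so
$$
\chi^2\le\pi_n^2E\Phi(W-\gamma)\le\pi_n^2\big[\Pr(W>\gamma-\sqrt{2\ell})+1/n\big]=o(1/n).
$$

#### Case (iv)

Suppose $q<p$ and $q\le2$. After enlarging $A$, condition (4) holds with order $q$ and an arbitrarily large constant in place of $a$. The exponents of cases (ii) and (iii) then approach $1/2$, which proves the upper bound. For the lower bound, take $F=\delta_0$ and $\Delta=n^{-(1+\delta)/2}\delta_0$.

Suppose $p<q$ and $p\le2$. The upper bound holds because $|\hat\mu|\le T$. For every $b'>0$ we have $f_W(w)\le C\exp(-b'|w|^p)$. The lower bounds of cases (ii) and (iii) use nothing else about the index, and their exponents tend to zero as $b'\to\infty$. ∎

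### 6.4 Several lemmas

**Lemma A.1.** *Fix the regressor distribution, the slopes and the law of the latent selection variables. Let $g$ be a function of those variables with $|g|\le1$. Consider two models with $\mu_0+U\in\{-1,1\}$, in which the conditional mean of $\mu_0+U$ is $0$ and $g$, respectively. Put*
$$
M(w)=E[g\,1\{\varepsilon<w\}],\qquad\chi^2=E[M(W)^2/m_0(W)].
$$
*If $n\chi^2\to0$, then in one of the two models every estimator errs by at least $|Eg|/2$ with probability at least $1/2-o(1)$.*

*In particular, let $\sigma=1$, $\xi\sim F$, $|\Delta|\le F$ and $g=(d\Delta/dF)(\xi)$. Then both models satisfy Assumption 2 and the bounds on $\mu_0$ and $U$ in Assumption 1, and $m_0=K_1F$, $M=K_1\Delta$ and $Eg=\Delta(\bar{\mathbb R})$.*

*Proof.* Given the regressors, an observation is either unselected, selected with $Y-Z'\theta_0=1$, or selected with $Y-Z'\theta_0=-1$. The probabilities are $(1-m_0,\ m_0/2,\ m_0/2)$ in the first model and $(1-m_0,\ (m_0+M)/2,\ (m_0-M)/2)$ in the second.

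The chi-square divergence for one observation is thus $\chi^2$, and for the sample it is $(1+\chi^2)^n-1\to0$. The total variation distance also tends to zero. The intercepts are $0$ and $Eg$, which gives the first claim. The remaining claims follow from $|\mu_0|\le1$, $|U|\le2$ and $A\ge3$. ∎

**Lemma A.2.** *Let $g\ge0$ be even and integrable, with $0<I=\int x^2g<\infty$. Put*
$$
c_g=\frac{\int_0^\infty x^2g}{\int_0^\infty xg},\qquad\psi(x)=\frac1I\int_0^xy(y+c_g)g(y)\,dy.
$$
*Then $\psi\ge0$, $\psi(-\infty)=\psi(0)=0$ and $\psi(\infty)=1$.*

*Proof.* On $[0,\infty)$, the function increases from $0$ to $(I/2+I/2)/I=1$. For $x<0$, it equals $I^{-1}\int_0^{|x|}y(c_g-y)g(y)\,dy$. This increases in $|x|$ up to $c_g$ and then decreases to its limit, which is zero by the definition of $c_g$. ∎

**Lemma A.3.** *In case (ii) with $\sigma=1$, put $\alpha_1=1/s^2$, $\alpha_2=1/(2\tau^2)$ and $z_i=(1+\alpha_i)\zeta$. Then $\alpha_1/z_1=\tanh\Theta$. For $\{i,i'\}=\{1,2\}$ and all $j\ge0$,*
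$$
e^{-\alpha_{i'}w^2/2}\int\phi(w-x)e^{-\alpha_ix^2/2}h_j^{z_i}(x)\,dx=\frac{e^{-Lj}}{\sqrt{1+\alpha_i+z_i}}\,h_j^{z_{i'}}(w).
$$
*For even $k$,*
$$
\int e^{-\alpha_1x^2/2}h_k^{z_1}(x)\,dx=\sqrt{\frac{2\pi}{\alpha_1+z_1}}\ \Big[2^{-k}\binom k{k/2}\Big]^{1/2}e^{-\Theta k}.
$$

*Proof.* We have $\alpha_1/(1+\alpha_1)=\lambda$ and $\alpha_2=\lambda\kappa/2$. Hence $\alpha_1/z_1=\lambda/\zeta$, and (11) gives
$$
(1+\alpha_1)(1+\alpha_2)(1-\zeta^2)=1. \tag{13}
$$
The generating function of the Hermite functions is
$$
\sum_jh_j^z(x)\frac{y^j}{\sqrt{j!}}=\exp\big(\sqrt{2z}\,xy-y^2/2-zx^2/2\big).
$$
Write $\Gamma=1+\alpha_i+z_i=(1+\alpha_i)(1+\zeta)$. A Gaussian integral shows that the left side of the first identity has generating function
$$
\Gamma^{-1/2}\exp\Big\{\frac{\sqrt{2z_i}}{\Gamma}wy-\Big(1-\frac{2z_i}{\Gamma}\Big)\frac{y^2}2-\Big(1+\alpha_{i'}-\frac1\Gamma\Big)\frac{w^2}2\Big\}.
$$
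By (13) and $e^{-2L}=(1-\zeta)/(1+\zeta)$,
$$
1-\frac{2z_i}{\Gamma}=e^{-2L},\qquad1+\alpha_{i'}-\frac1\Gamma=z_{i'},\qquad\frac{\sqrt{2z_i}}{\Gamma}=\sqrt{2z_{i'}}\,e^{-L}.
$$
Comparing coefficients of $y^j$ proves the first identity.

The integrals in the second identity have generating function
$$
\sqrt{\frac{2\pi}{\alpha_1+z_1}}\,\exp\Big(\frac{z_1-\alpha_1}{z_1+\alpha_1}\cdot\frac{y^2}2\Big).
$$
The ratio in the exponent equals $e^{-2\Theta}$, and comparing coefficients completes the proof. ∎
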